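# Discrete Chebyshev Classifiers via a Random Pair of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When only low order marginals of the data are kept, a classifier can be chosen by minimizing its worst case hinge loss over all distributions with those marginals. Eban, Mezuman and Globerson (2014) showed that for tree structured marginals this problem is equivalent to a convex program of polynomial size. Their proof dualizes an exponentially large linear program, eliminates the classifier, appeals to the exactness of a MAP relaxation, and dualizes again. Here we give a simpler proof, which applies linear programming duality once, to a small program. Its multipliers describe a random example with two labels. Keeping one of the labels by a fair coin toss gives a worst case distribution. The unconstrained formulation and the factor two guarantee of Eban et al. follow with no further duality.

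## 1. Introduction

A learner who cannot store individual examples may still be able to count how often two feature values occur together with a label. Many joint distributions agree with such counts, and it is natural to ask for a classifier that does well on all of them. The Discrete Chebyshev Classifier ($\mathcal{DCC}$) of Eban et al. (2014) does this by minimizing the worst case expected hinge loss.

Both the classifier and the distribution in this problem have exponentially many parameters. The main theorem of Eban et al. states that a small convex program nevertheless solves it exactly, provided the observed pairs form a tree. They reach this program through a chain of reformulations, in which the worst case loss is computed by duality for every classifier, and a MAP problem is then computed by duality for every dual solution.

Here we show that the chain can be replaced by the construction of one distribution. A substitution shows that the small program upper bounds the minimax loss. For the converse, we read its multipliers as instructions for sampling features $X$ together with two labels $Y$ and $Z$, which differ with probability equal to the value of the program. When they differ, the hinge losses of any classifier on $(X,Y)$ and $(X,Z)$ add up to at least two. An adversary who reports $Y$ or $Z$ at random therefore forces a loss of at least that value.

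The proof occupies Sections 2.2 to 2.4, and its only external ingredient is the duality theorem of linear programming (LP). Sections 3 to 5 derive the remaining theorems of Eban et al. from it. Section 6 compares the two proofs and credits the ideas we borrow.

## 2. Solving the DCC Problem

Let $X=(X_1,\ldots,X_n)$ be the features and $Y$ the label, all with finite domains. Let $E$ be a nonempty set of pairs of features that forms a tree, and let $N(i)$ be the set of neighbors of $i$. For every $ij\in E$ we are given a marginal $\mu_{ij}(x_i,x_j,y)$. The set of distributions of $(X,Y)$ with these marginals is denoted by $\mathcal P(\mu)$. As in Eban et al., it contains the true distribution and so is nonempty.

### 2.1. The Minimax Problem and the Compact Program

A classifier is an arbitrary real function $f(\mathbf x,y)$, and it predicts a label of highest score. Its hinge loss (Crammer and Singer, 2002) is

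$$\ell_h(f,\mathbf x,y)=\max_z\big\{f(\mathbf x,z)-f(\mathbf x,y)+\mathcal I[y\ne z]\big\}\ \ge 0. \tag{1}$$

The worst case loss and the minimax value are

$$\mathrm{WCE}_h(f,\mu)=\max_{p\in\mathcal P(\mu)}\mathbb E_p[\ell_h(f,\mathbf x,y)],\qquad \mathcal{DCC}_h(\mu)=\inf_f \mathrm{WCE}_h(f,\mu). \tag{2}$$

The program of Eban et al. has real variables $\nu_{ij}(x_i,x_j,y)$, $\delta_{ij}(x_j,y,z)$, $\delta_{ji}(x_i,y,z)$ and $\gamma_{ij}(y,z)$ for each edge $ij$. The order of the two indices matters only for $\delta$. Write

$$\nu(\mathbf x,y)=\sum_{ij\in E}\nu_{ij}(x_i,x_j,y),\qquad \nu\cdot\mu=\sum_{ij\in E}\ \sum_{x_i,x_j,y}\nu_{ij}(x_i,x_j,y)\,\mu_{ij}(x_i,x_j,y).$$

The constraint is built from three kinds of tables, whose entries are affine in the variables:

$$\begin{aligned}
A_{ij}(x_i,x_j,y,z)&=\nu_{ij}(x_i,x_j,y)+\nu_{ij}(x_i,x_j,z)\\
&\qquad-\delta_{ij}(x_j,y,z)-\delta_{ji}(x_i,y,z)-\gamma_{ij}(y,z),\\
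B_i(x_i,y,z)&=\sum_{j\in N(i)}\delta_{ji}(x_i,y,z),\\
C(y,z)&=\sum_{ij\in E}\gamma_{ij}(y,z)-2\,\mathcal I[y\ne z].
\end{aligned}\tag{3}$$

Adding the smallest entries of the tables gives

$$g_\nu(\delta,\gamma)=\sum_{ij\in E}\min A_{ij}+\sum_i\min B_i+\min C. \tag{4}$$

This is their Eq. (20), without the maximum over $\delta,\gamma$ printed there, which belongs to their Eq. (21). The program is

$$\min_{\nu,\delta,\gamma}\ \nu\cdot\mu\qquad\text{s.t.}\quad g_\nu(\delta,\gamma)\ge 0. \tag{5}$$

It has polynomial size, and it is convex because $g$ is a sum of minima of affine functions. Theorem 2.3 states that it is equivalent to Eq. (2). To prove this we supply a strategy for each player:

- A classifier whose worst case loss is at most the value of Eq. (5).
- A distribution in $\mathcal P(\mu)$ on which every classifier loses at least that much.

### 2.2. A Strategy for the Learner

Following Eban et al., define

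$$f_\nu(\mathbf x,y)=-\tfrac12\nu(\mathbf x,y),\qquad h_\nu(\mathbf x,y,z)=\nu(\mathbf x,y)+\nu(\mathbf x,z)-2\,\mathcal I[y\ne z]. \tag{6}$$

**Lemma 2.1.** *For all $\nu,\delta,\gamma$,*

$$\mathrm{WCE}_h(f_\nu,\mu)\ \le\ \nu\cdot\mu-\tfrac12\min h_\nu\ \le\ \nu\cdot\mu-\tfrac12 g_\nu(\delta,\gamma).$$

*Proof.* Substituting $f_\nu$ into Eq. (1) gives

$$\ell_h(f_\nu,\mathbf x,y)=\nu(\mathbf x,y)-\tfrac12\min_z h_\nu(\mathbf x,y,z).$$

The mean of $\nu(\mathbf x,y)$ under any $p\in\mathcal P(\mu)$ is $\nu\cdot\mu$, so the first inequality follows. For the second, $\delta$ and $\gamma$ cancel when the tables are added. Thus $h_\nu=\sum_{ij}A_{ij}+\sum_iB_i+C\ge g_\nu(\delta,\gamma)$ at every $(\mathbf x,y,z)$. □

### 2.3. A Strategy for the Adversary

We use the duality theorem in the following form (e.g., see Schrijver, 1986, Chapter 7).

> **LP duality.** Let $c$ be a linear function and $a_1,\ldots,a_m$ affine functions on $\mathbb R^d$. Suppose the set where all $a_k\ge0$ is nonempty and $c$ is bounded below on it. Then $c$ attains a minimum $v$ on this set, and there are $\lambda_k\ge0$ such that $c(w)-v=\sum_k\lambda_ka_k(w)$ for all $w\in\mathbb R^d$.

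We apply it to the linear program

$$v=\min_{\nu,\delta,\gamma}\ \nu\cdot\mu\qquad\text{s.t.}\quad\text{all entries of all the tables }A_{ij},\,B_i,\,C\text{ are nonnegative}. \tag{7}$$

The point $\nu_{ij}\equiv1$, $\delta\equiv0$, $\gamma_{ij}\equiv2$ is feasible. Every feasible point has $g_\nu(\delta,\gamma)\ge0$, so its objective is nonnegative by Lemma 2.1. Hence the minimum $v$ is attained.

**Lemma 2.2.** *There is a distribution $p^*\in\mathcal P(\mu)$ such that $\mathbb E_{p^*}[\ell_h(f,\mathbf x,y)]\ge v$ for every $f$.*

*Proof.* By LP duality there are nonnegative tables $\alpha_{ij},\beta_i,\tau$ such that, for all $\nu,\delta,\gamma$,

$$\nu\cdot\mu-v=\tfrac12\Big(\sum_{ij\in E}\alpha_{ij}\cdot A_{ij}+\sum_i\beta_i\cdot B_i+\tau\cdot C\Big). \tag{8}$$

Here a dot denotes the sum of entrywise products. Comparing the coefficients of $\delta$, of $\gamma$ and of $\nu$, and then the constant terms, gives

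$$\beta_i(x_i,y,z)=\sum_{x_j}\alpha_{ij}(x_i,x_j,y,z)\qquad\text{for all }j\in N(i), \tag{9}$$

$$\tau(y,z)=\sum_{x_i,x_j}\alpha_{ij}(x_i,x_j,y,z), \tag{10}$$

$$\mu_{ij}(x_i,x_j,y)=\tfrac12\sum_z\big[\alpha_{ij}(x_i,x_j,y,z)+\alpha_{ij}(x_i,x_j,z,y)\big], \tag{11}$$

$$v=\sum_{y\ne z}\tau(y,z). \tag{12}$$

Summing Eq. (11) shows that each $\alpha_{ij}$ is a probability distribution. By Eq. (9), so is $\beta_i$ for each node $i$ of the tree.

Choose a root $r$ of the tree and draw $(X_r,Y,Z)$ from $\beta_r$. Visit the other nodes, parents before children. At a node $j$ with parent $i$, set $X_j=x_j$ with probability

$$\alpha_{ij}(X_i,x_j,Y,Z)\,/\,\beta_i(X_i,Y,Z).$$

If $(X_i,Y,Z)$ has law $\beta_i$, the denominator is almost surely positive, and these probabilities sum to one by Eq. (9). Then $(X_i,X_j,Y,Z)$ has law $\alpha_{ij}$, and Eq. (9) at $j$ shows that $(X_j,Y,Z)$ has law $\beta_j$. By induction, every edge receives its law $\alpha_{ij}$. Features on no edge, if there are any, get arbitrary fixed values. By Eqs. (10) and (12), $\mathbb P[Y\ne Z]=v$.

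Let $p^*$ be the average of the laws of $(X,Y)$ and $(X,Z)$. Eq. (11) says precisely that $p^*\in\mathcal P(\mu)$. For any $f$, Eq. (1) gives

$$\begin{aligned}
\ell_h(f,X,Y)&\ge f(X,Z)-f(X,Y)+\mathcal I[Y\ne Z],\\
\ell_h(f,X,Z)&\ge f(X,Y)-f(X,Z)+\mathcal I[Y\ne Z].
\end{aligned}$$

Averaging the two lines and taking expectations yields $\mathbb E_{p^*}[\ell_h(f,\mathbf x,y)]\ge\mathbb P[Y\ne Z]=v$. □

### 2.4. Equivalence of the Two Problems

The two strategies together give the main theorem.

**Theorem 2.3** (Eban et al., 2014, Theorem 2.3)**.** *The $\mathcal{DCC}_h$ problem and the program in Eq. (5) are equivalent. That is, the program attains its minimum, this minimum equals $\mathcal{DCC}_h(\mu)$, and for every minimizer $(\nu,\delta,\gamma)$ the classifier $f_\nu$ minimizes $\mathrm{WCE}_h(f,\mu)$ over all functions $f$.*

*Proof.* By Lemmas 2.2 and 2.1, every feasible point of Eq. (5) satisfies

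$$v\ \le\ \mathcal{DCC}_h(\mu)\ \le\ \mathrm{WCE}_h(f_\nu,\mu)\ \le\ \nu\cdot\mu. \tag{13}$$

A minimizer of Eq. (7) is feasible for Eq. (5) and has $\nu\cdot\mu=v$. So the minimum of Eq. (5) is $v$, and at each of its minimizers equality holds throughout Eq. (13). □

## 3. Removing the Constraint

Eban et al. also give an unconstrained form, which suits first order methods. Since Lemma 2.1 does not assume feasibility, this form needs no Lagrangian argument.

**Theorem 3.1** (Eban et al., 2014, Theorem 3.1)**.** *We have*

$$\mathcal{DCC}_h(\mu)=\min_{\nu,\delta,\gamma}\ \big\{\nu\cdot\mu-\tfrac12g_\nu(\delta,\gamma)\big\},$$

*and every minimizer gives an optimal classifier $f_\nu$.*

*Proof.* By Lemma 2.1 the objective is everywhere at least $\mathrm{WCE}_h(f_\nu,\mu)\ge\mathcal{DCC}_h(\mu)$. At a minimizer of Eq. (5) it is at most $\nu\cdot\mu=\mathcal{DCC}_h(\mu)$. □

## 4. The Factor Two Guarantee

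Let $\mathcal{DCC}(\mu)$ be the value of Eq. (2) when the hinge loss is replaced by the zero-one loss. The distribution $p^*$ is hard for this loss as well.

**Lemma 4.1** (Eban et al., 2014, Lemma 4.1)**.** $\tfrac12\mathcal{DCC}_h(\mu)\le\mathcal{DCC}(\mu)\le\mathcal{DCC}_h(\mu)$.

*Proof.* A wrong prediction has hinge loss at least one, which gives the upper bound. For the lower bound, take $(X,Y,Z)$ from Lemma 2.2. When $Y\ne Z$, a prediction made from $X$ misses at least one of the two labels. Its error under $p^*$ is therefore at least $\frac12\mathbb P[Y\ne Z]=\frac12\mathcal{DCC}_h(\mu)$. □

## 5. Graphs with Cycles

The tree was used only to sample $(X,Y,Z)$. For a general graph Lemma 2.1 still holds, so Eq. (5) upper bounds $\mathcal{DCC}_h(\mu)$. The argument also gives the exact, exponentially large formulation of Eban et al.

**Theorem 5.1** (Eban et al., 2014, Theorem 2.1 and Corollary 2.2)**.** *For any nonempty edge set $E$ with $\mathcal P(\mu)\ne\emptyset$,*

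$$\mathcal{DCC}_h(\mu)=\min\{\nu\cdot\mu:\ h_\nu(\mathbf x,y,z)\ge0\text{ for all }\mathbf x,y,z\},$$

*and every minimizer gives an optimal classifier $f_\nu$.*

*Proof.* This LP is feasible at $\nu_{ij}\equiv1$ and bounded below by Lemma 2.1. Let $v'$ be its minimum. LP duality gives a table $q(\mathbf x,y,z)\ge0$ with $\nu\cdot\mu-v'=\frac12\,q\cdot h_\nu$ for all $\nu$. Comparing coefficients shows that the edge marginals of $q$ satisfy Eq. (11), so $q$ is a probability distribution. The constant terms give $q(Y\ne Z)=v'$.

Draw $(X,Y,Z)$ from $q$. The last paragraph of the proof of Lemma 2.2 gives $v'\le\mathcal{DCC}_h(\mu)$. At any minimizer, Lemma 2.1 gives $\mathrm{WCE}_h(f_\nu,\mu)\le v'$. □

## 6. Related Work

The only earlier proof of Theorem 2.3 that we know is the original one. It has four stages:

1. The maximization over $\mathcal P(\mu)$ is dualized for each $f$.
2. The function $f$ is eliminated from the resulting exponential system of constraints.
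3. The remaining constraints are written as a MAP problem, and junction tree theory is invoked for the exactness of its LP relaxation.
4. That relaxation is dualized and substituted back.

Eban et al. then use a Lagrangian argument for the unconstrained form and Sion's minimax theorem for the factor two. Thus Theorems 2.3 and 3.1 and Lemma 4.1 take four duality arguments there and one here. Our proof of these results forms no intermediate exponential program and quotes no theorem about graphical models. It neither proves nor needs the exactness of the MAP relaxation for each fixed $\nu$ (their Eq. (21)).

Several ingredients come from that paper: the program itself, the classifier $-\nu/2$, and the pairing of the hinge inequalities for $(y,z)$ and $(z,y)$. Local distributions like our $\alpha_{ij}$ and $\tau$ also appear there, as the variables of the MAP relaxation. The cancellation in Lemma 2.1 is the usual bound of dual decomposition (e.g., see Sontag et al., 2011). Extending consistent marginals along a tree is classical (Vorob'ev, 1962), and it is also the fact behind the exactness of tree relaxations (Wainwright and Jordan, 2008).

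Such extensions have been used before to obtain small exact programs for worst case bounds. The closest examples are Doan et al. (2015), for portfolio risk under overlapping marginals, and Wald and Globerson (2017), for probabilities of events under tree marginals. Fathony et al. (2018) reduce an adversarial structured prediction problem to local marginals. Padmanabhan and Natarajan (2019) bound sums of Bernoulli variables on a tree by dualizing a large LP and then compressing its constraints, as Eban et al. do.

Pairs of labels also have a precedent. Nowak-Vila et al. (2022) show that the Bayes risk of the max-margin loss is the largest expected cost between two coupled labels, each having the given distribution. The last step of Lemma 2.2 is a form of the easy direction of that identity. Our contribution is the observation that the multipliers of Eq. (7) already contain such a pair, together with features that match $\mu$, and that this suffices to prove the theorem.

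Finally, certifying a minimax rule by a least favorable distribution is standard in decision theory (e.g., see Grünwald and Dawid, 2004). Razaviyayn et al. (2015) and Farnia and Tse (2016) develop this view for classification from marginals and moments, with other losses or other sets of distributions.

## 7. Discussion

The linear program in Eq. (7) holds an optimal strategy for both players. Its solution gives the classifier, and its multipliers give a worst case distribution that can be sampled in one pass over the tree. The minimax hinge loss is the probability that the two sampled labels disagree. The factor two for the zero-one loss comes from the coin that chooses between them.

The proof of Theorem 2.3 uses little about the cost $\mathcal I[y\ne z]$. It applies to any symmetric cost $L(y,z)\ge0$ placed in Eqs. (1), (3) and (6). One multiplies the feasible point of Eq. (7) by $\max L$, and replaces $\mathbb P[Y\ne Z]$ by $\mathbb E[L(Y,Z)]$. Symmetry is needed when the two hinge inequalities are averaged. It would be interesting to know which asymmetric costs admit an equally simple adversary.
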